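\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cP}{\mathcal C_{\mathrm{PPT}}}
\newcommand{\cS}{\mathcal C_{\mathrm{sep}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\title{\bfseries Gaussian Rains entanglement and geodesic convexity:\\
short proofs by operator domination and parallel sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For bosonic Gaussian states of finitely many modes, Mishra and Wilde proved
that Gaussian Rains entanglement equals the relative entropy minimized over
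Gaussian states with positive partial transpose (PPT). They also proved that
Gaussian relative entropy is geodesically convex in the reference covariance
matrix, strictly so where it is finite. We give shorter proofs of both
theorems. The first needs no formula for Gaussian relative entropy: the Taylor
series of $e^{xy}$ shows that every Gaussian state $\sigma$ lies, in operator
order, below $\|\sigma^{\Gamma}\|_1$ times a PPT Gaussian state. The reduction
therefore holds for every input state of finite entropy, Gaussian or not. For
the second theorem we keep the integral representation of Mishra and Wilde,
prove it by a one-mode calculation that includes pure states, and use a
parallel sum to turn geometric midpoints into arithmetic ones. Unique optimal
Gaussian references and additivity follow for Gaussian inputs.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and motivation}
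Upper bounds on distillable entanglement are often obtained by comparing a
state with a weakly entangled reference. Rains' bound \cite{Rains} allows any
reference, but charges its logarithmic negativity in addition to the relative
entropy. For optical systems it is natural to use only Gaussian references
\cite{Chen05}, since the optimization then runs over finite matrices. This
raises two questions. Is it ever worth paying the negativity charge? And can
the optimization have a spurious local minimum?

Mishra and Wilde \cite{MW} answered both questions negatively for Gaussian
inputs. Their route starts from the Gibbs form of a faithful Gaussian state.
It combines the partition function, an integral for the Hamiltonian matrix
that they attribute to Miller, and Jacobi's formula for the derivative of a
determinant. The result is an integral representation of the relative entropy,
which a separate limiting argument extends to nonfaithful references.
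Monotonicity of the integrand then settles the first question, and its second
derivative settles the other. We know of no other proof of these results.

\subsection{Summary of contributions}
Let $\sigma_W$ be the centered Gaussian state of finitely many modes with
covariance matrix $W$, and let $\Gamma$ denote partial transposition.

Our first contribution is to remove the entropy calculation from the Rains
reduction \cite[Theorem~3.5]{MW}. For every $W$ we construct a PPT Gaussian
state $\sigma_{W'}$ with
\begin{equation}\label{eq:intro-dom}
 \sigma_W\preceq\|\sigma_W^{\Gamma}\|_1\,\sigma_{W'}
\end{equation}
(Theorem~\ref{thm:dom}). The reason is that for a quadrature $\hat q$ of small
enough variance, the sum $\sum_{k\ge0}\hat q^k\sigma_W\hat q^k/k!$ is a multiple
of a Gaussian state, and it dominates its first term. Taking logarithms in
\eqref{eq:intro-dom} gives the equality
\begin{equation}\label{eq:intro-rains}
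 R_G(\rho)=E^G_{\mathrm{PPT}}(\rho)
\end{equation}
of Gaussian Rains entanglement and Gaussian PPT relative entropy
(Theorem~\ref{thm:rains}). When the common value is finite, every optimal
reference is PPT. None of the Gibbs or integral formulas just listed is used.
Since $\rho$ does not appear in \eqref{eq:intro-dom}, it may be any state of
finite entropy.

Second, we shorten the proof of strict geodesic convexity
\cite[Theorem~4.3]{MW}. Here we do use the representation discovered in
\cite[Theorem~3.2]{MW}. We show that it amounts to integrating two scalar
fractions, with no distinction between faithful and nonfaithful references
(Theorem~\ref{thm:int}). A change of variables then reduces convexity along
geodesics to ordinary convexity of the matrix inverse (Lemma~\ref{lem:mid}).
The same inequality shows that geodesics respect the uncertainty relation,
which is a separate lemma in \cite{MW}. Existence, uniqueness and additivity
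\cite[Theorems~4.5 and~5.1]{MW} follow in a few lines.

The statements in \cite{MW} contain two supplementary formulas: an estimate for
a particular PPT reference, different from our $\sigma_{W'}$, and an expression
for the geodesic Hessian. Our arguments need neither. To recover the theorems
in full, we read both off the integral in the same way as \cite{MW}. We do not
treat the algorithms, channel bounds or unrestricted measures studied there.

Several ingredients have precedents. That multiplying a kernel by $e^{xy}$
preserves positivity is a case of the Schur product theorem, which Balka,
Csord\'as and Homa \cite{BCH} use to compare Gaussian kernels. Domination of
a Gaussian state by a classical or separable one was obtained for the squeezed
vacuum by Regula, Lami, Ferrari and Takagi \cite{RLFT}, and for further special
families by Chen \cite{Chen23}. A formula for the best constant between two
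given Gaussian states with strictly ordered covariance matrices is in
\cite[Theorem~24]{SLW}. We are not aware of an earlier statement of
\eqref{eq:intro-dom} in general. The auxiliary matrix $W_+$ in its proof comes
from \cite{MW}. In the second part, parallel sums are due to Anderson and
Duffin \cite{AD}, and \eqref{eq:mean} is the known equation identifying the
geometric mean as a centroid for the S-divergence \cite{Sra}. That geometric
means preserve the uncertainty relation goes back to Bhatia and Jain \cite{BJ};
see also \cite{LHAW}.

\subsection{Paper organization}
Section~\ref{sec:prelim} fixes notation and states the standard facts we use.
Section~\ref{sec:rains} proves the Rains reduction. Section~\ref{sec:geo}, which
can be read independently, proves the integral representation and geodesic
convexity. Section~\ref{sec:opt} draws the consequences for optimal references,
and Section~\ref{sec:concl} concludes.

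\section{Gaussian states, relative entropy, and reference sets}\label{sec:prelim}
We use the normalization of \cite{MW}, in which the vacuum has covariance
matrix $I$. Our logarithms are natural, so values in bits are obtained on
division by $\ln2$.

\subsection{Covariance matrices and Wigner functions}
The facts in this subsection can be found in \cite{Serafini}. Consider $N$
modes with quadratures $(\hat q_1,\hat p_1,\dots,\hat q_N,\hat p_N)$, and put
\[
 \Omega\coloneqq\bigoplus_{j=1}^N\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad
 J\coloneqq i\Omega,\qquad
 \cQ\coloneqq\{W\in\R^{2N\times2N}:W=W^\top,\ W+J\succeq0\}.
\]
The elements of $\cQ$ are the \emph{quantum covariance matrices}. They are
positive definite, so $W+tJ\succ0$ for $0\le t<1$. The centered Gaussian state
with covariance matrix $W$ is written $\sigma_W$, or $\rho_W$ when it is an
input. Its Wigner function $w_W$ and its position-space kernel are
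\begin{equation}\label{eq:wigner}
 w_W(z)=\frac{e^{-z^\top W^{-1}z}}{\pi^N\sqrt{\det W}},\qquad
 \sigma_W(q+\xi/2,\,q-\xi/2)=\int_{\R^N}w_W(q,p)\,e^{ip\cdot\xi}\,dp .
\end{equation}

A real matrix $S$ is \emph{symplectic} if $S\Omega S^\top=\Omega$. Such matrices
have determinant one and act transitively on nonzero vectors. Each is
implemented by a unitary that takes $\sigma_W$ to $\sigma_{SWS^\top}$ for all
$W$. By Williamson's theorem, every real $W\succ0$ has the form
$S(\bigoplus_j\nu_jI_2)S^\top$ with $S$ symplectic and $\nu_j>0$, and $W\in\cQ$
exactly when all $\nu_j\ge1$. The one-mode state $\sigma_{\nu I_2}$ is diagonal
in the Fock basis, with eigenvalues
\begin{equation}\label{eq:thermal}
 \frac2{\nu+1}\left(\frac{\nu-1}{\nu+1}\right)^k,\qquad k=0,1,2,\dots.
\end{equation}
Thus $\sigma_W$ is \emph{faithful}, meaning injective, exactly when $W+J\succ0$.

\subsection{Reference sets and entanglement quantities}
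Divide the modes between two parties $A$ and $B$, and let $T$ be the diagonal
matrix that changes the signs of the momenta of $B$. By \cite{WW}, the
covariance matrices of PPT and of separable Gaussian states form the sets
\begin{align*}
 \cP&\coloneqq\{W\in\cQ:TWT\in\cQ\},\\
 \cS&\coloneqq\{W\in\cQ:W\succeq G_A\oplus G_B
 \text{ for some local quantum covariance matrices }G_A,G_B\}.
\end{align*}
Both sets are closed; for $\cS$, note that $G_A$ and $G_B$ stay bounded when $W$
does. Both are stable under addition of a real positive semidefinite matrix.
If $TWT=S(\bigoplus_j\widetilde\nu_jI_2)S^\top$ is a Williamson decomposition,
the logarithmic negativity is \cite{VW}
\begin{equation}\label{eq:neg}
 e_N(W)\coloneqq\ln\|\sigma_W^\Gamma\|_1=\sum_{j=1}^N\ln\max\{1,1/\widetilde\nu_j\}.
\end{equation}

For a state $\rho$ of finite entropy $S(\rho)$ and a positive trace-class
operator $\tau$, set
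\[
 D(\rho\Vert\tau)\coloneqq-S(\rho)-\Tr[\rho\ln\tau]\in(-\infty,+\infty].
\]
The trace is defined by the spectral theorem with $-\ln0=+\infty$ and
$0\cdot\infty=0$. In particular, it is infinite unless $\rho$ vanishes on
$\ker\tau$. The Gaussian-restricted quantities are
\begin{gather*}
 R_G(\rho)\coloneqq\inf_{W\in\cQ}\bigl\{D(\rho\Vert\sigma_W)+e_N(W)\bigr\},\\
 E^G_{\mathrm{PPT}}(\rho)\coloneqq\inf_{W\in\cP}D(\rho\Vert\sigma_W),\qquad
 E^G_R(\rho)\coloneqq\inf_{W\in\cS}D(\rho\Vert\sigma_W).
\end{gather*}
As in \cite{MW}, the references are centered. Section~\ref{sec:rains} applies
equally if their means are left free, because displacements preserve operator
order and negativity.

\section{Operator domination and the Gaussian Rains reduction}\label{sec:rains}
A Gaussian reference can be made PPT by enlarging its covariance matrix. We
show that this can be done while also enlarging the reference as an operator,
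at a cost in normalization no greater than its negativity.

\subsection{Enlarging a Gaussian state in one direction}

\begin{lemma}[Rank-one domination]\label{lem:one}
Let $W\in\cQ$, let $0\ne v\in\R^{2N}$, and put
$\lambda\coloneqq(1+v^\top W^{-1}v)^{1/2}$. There is a real matrix
$W'\succeq W+vv^\top$ such that $\sigma_W\preceq\lambda\sigma_{W'}$. Moreover,
$\ker(\lambda\sigma_{W'}-\sigma_W)\subseteq\ker\sigma_W$.
\end{lemma}

\begin{proof}
With $u\coloneqq W^{-1}v/\lambda$, we have
\begin{equation}\label{eq:rankone}
 (W+vv^\top)^{-1}=W^{-1}-uu^\top,\qquad \det(W+vv^\top)=\lambda^2\det W.
\end{equation}
The claim is invariant under the symplectic change $(W,v)\mapsto(SWS^\top,Sv)$,
which sends $u$ to $S^{-\top}u$. We may therefore assume that $u=e_1$, the unit
vector of the coordinate $q_1$. Then \eqref{eq:rankone} says that
$e^{q_1^2}w_W=\lambda\,w_{W+vv^\top}$. Define
\begin{equation}\label{eq:series}
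 \tau\coloneqq\sum_{k\ge0}\frac{\hat q_1^k\,\sigma_W\,\hat q_1^k}{k!}\succeq\sigma_W .
\end{equation}
The terms are positive and their traces add up to $\int e^{q_1^2}w_W=\lambda$, so
the series converges in trace norm. Its kernel is $e^{x_1y_1}\sigma_W(x,y)$. In
the variables $x=q+\xi/2$ and $y=q-\xi/2$ of \eqref{eq:wigner},
\[
 e^{x_1y_1}=e^{q_1^2}\,e^{-\xi_1^2/4}.
\]
The first factor changes the Wigner function to $\lambda\,w_{W+vv^\top}$. The
second convolves it in $p_1$ with $\pi^{-1/2}e^{-p_1^2}$, which adds
$e_2e_2^\top$ to the covariance matrix. Hence $\tau=\lambda\sigma_{W'}$ with
$W'=W+vv^\top+e_2e_2^\top$.

For the last assertion, suppose that $(\tau-\sigma_W)\phi=0$, and let $\chi$ be
an eigenvector of $\sigma_W$ with positive eigenvalue. By \eqref{eq:series},
$\langle\phi,\hat q_1^k\chi\rangle=0$ for all $k\ge1$. Since $\Tr\tau<\infty$, the
vector $e^{\hat q_1^2/2}\chi$ is square integrable. The function
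$s\mapsto\langle\phi,e^{is\hat q_1}\chi\rangle$ is therefore entire, and so it is
constant. The Riemann--Lebesgue lemma forces the constant
$\langle\phi,\chi\rangle$ to be zero. Thus $\sigma_W\phi=0$.
\end{proof}

In the original coordinates, $W'=W+vv^\top+\Omega uu^\top\Omega^\top$. For
example, take the squeezed vacuum $W=\diag(e^{-2r},e^{2r})$ with $r>0$, and
$v=(1-e^{-2r})^{1/2}e_1$. The lemma gives $W'=\diag(1,2e^{2r}-1)$ and
$\lambda=e^r$, which is the robustness of nonclassicality found in \cite{RLFT}.

\subsection{Dominating a Gaussian reference by a PPT state}
The factors in Lemma~\ref{lem:one} are square roots of determinant ratios, so
they can be telescoped. The extra noise created at each step only lowers the
cost of later steps.

\begin{theorem}[PPT domination]\label{thm:dom}
For every $W\in\cQ$ there is $W'\in\cP$ such that
\begin{equation}\label{eq:dom}
 \sigma_W\preceq\tau\coloneqq e^{e_N(W)}\sigma_{W'} .
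\end{equation}
If $W\notin\cP$, then also $\ker(\tau-\sigma_W)\subseteq\ker\sigma_W$.
\end{theorem}

\begin{proof}
With $S$ and $\widetilde\nu_j$ as in \eqref{eq:neg}, put, following \cite{MW},
\begin{equation}\label{eq:Wplus}
 W_+\coloneqq TS\Bigl(\bigoplus_j\max\{1,\widetilde\nu_j\}I_2\Bigr)S^\top T .
\end{equation}
By construction $W_+\succeq W$ and $TW_+T\in\cQ$, so $W_+\in\cP$. By
\eqref{eq:neg}, $\det W_+/\det W=e^{2e_N(W)}$.

Write $W_+-W=\sum_{k=1}^\ell v_kv_k^\top$ with nonzero real vectors $v_k$, and
let $U_k\coloneqq W+\sum_{j\le k}v_jv_j^\top$. Start from $W'_0\coloneqq W$, and
obtain $W'_k$ and $\lambda_k$ by applying Lemma~\ref{lem:one} to $W'_{k-1}$ and
$v_k$. By induction $W'_k\succeq U_k$, and hence
\[
 \lambda_k^2=1+v_k^\top(W'_{k-1})^{-1}v_k
 \le1+v_k^\top U_{k-1}^{-1}v_k=\frac{\det U_k}{\det U_{k-1}} .
\]
The matrix $W'\coloneqq W'_\ell\succeq W_+$ lies in $\cP$, and
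\[
 \sigma_W\preceq\lambda_1\sigma_{W'_1}\preceq\dots\preceq
 \lambda_1\cdots\lambda_\ell\,\sigma_{W'}\preceq e^{e_N(W)}\sigma_{W'} .
\]
If $W\notin\cP$, then $\ell\ge1$, and the first link of this chain gives the
inclusion of kernels.
\end{proof}

\begin{theorem}[Gaussian Rains reduction]\label{thm:rains}
Let $\rho$ be any state of the $N$ modes with finite entropy. For $W\in\cQ$ and
$W'\in\cP$ as in Theorem~\ref{thm:dom},
\begin{equation}\label{eq:replace}
 D(\rho\Vert\sigma_{W'})\le D(\rho\Vert\sigma_W)+e_N(W).
\end{equation}
The inequality is strict if $W\notin\cP$ and $D(\rho\Vert\sigma_W)<\infty$.
Consequently $R_G(\rho)=E^G_{\mathrm{PPT}}(\rho)$, and when this value is finite,
every minimizer in the definition of $R_G(\rho)$ lies in $\cP$.
\end{theorem}

\begin{proof}
Inequality \eqref{eq:replace} is operator monotonicity of the logarithm applied
to \eqref{eq:dom}. We recall its proof in order to see the case of equality.
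Put $\sigma\coloneqq\sigma_W$ and
$K_t\coloneqq(\sigma+t)^{-1}-(\tau+t)^{-1}\succeq0$ for $t>0$. From
$-\ln x=\int_0^\infty[(x+t)^{-1}-(1+t)^{-1}]\,dt$ we get
\[
 D(\rho\Vert\sigma)=D(\rho\Vert\tau)+\int_0^\infty\Tr[\rho K_t]\,dt .
\]
Tonelli's theorem applies here, since for bounded $x\ge0$ the scalar integrand
has an integrable lower bound. As
$D(\rho\Vert\tau)=D(\rho\Vert\sigma_{W'})-e_N(W)$, this proves
\eqref{eq:replace}.

Suppose that $W\notin\cP$ and that equality holds with finite values. Then
$\Tr[\rho K_t]=0$ for some $t>0$, so $K_t\psi=0$ for an eigenvector $\psi$ of
$\rho$ with positive eigenvalue. The vector
$\phi\coloneqq(\sigma+t)^{-1}\psi=(\tau+t)^{-1}\psi$ satisfies
$\tau\phi=\sigma\phi$. By Theorem~\ref{thm:dom}, $\sigma\phi=0$. Hence
$\psi=t\phi\in\ker\sigma$, contradicting $D(\rho\Vert\sigma)<\infty$.

Finally, \eqref{eq:replace} gives $E^G_{\mathrm{PPT}}\le R_G$, and the reverse
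inequality holds because $e_N=0$ on $\cP$. Strictness excludes a minimizer
outside $\cP$.
\end{proof}

The proof of the equality uses only two properties of $D$: it is nonincreasing
in its second argument, and $D(\rho\Vert c\tau)=D(\rho\Vert\tau)-\ln c$. The
equality therefore holds for any divergence with these properties, such as the
max-relative entropy.

\section{An integral representation and geodesic convexity}\label{sec:geo}
From now on the input is a Gaussian state $\rho_V$ with $V\in\cQ$. We write
\[
 f_V(W)\coloneqq D(\rho_V\Vert\sigma_W),\qquad
 Q_t(W)\coloneqq(W+tJ)^{-1}\qquad(W\in\cQ,\ 0\le t<1).
\]
We first express $f_V$ through the matrices $Q_t$, and then show that each
$Q_t$ is convex along geodesics.

\subsection{The relative-entropy integral, one mode at a time}

\begin{theorem}[Representation of Mishra and Wilde]\label{thm:int}
For all $V,W\in\cQ$, faithful or not,
\begin{equation}\label{eq:int}
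 f_V(W)=\frac12\ln\det W-N\ln2-S(\rho_V)
 +\frac12\int_0^1\Tr[(V+J)Q_t(W)]\,dt .
\end{equation}
The integrand is nonnegative, and both sides may equal $+\infty$. Moreover,
$f_V(\kappa W)\to f_V(W)$ as $\kappa\downarrow1$.
\end{theorem}

\begin{proof}
Both sides are unchanged by a simultaneous symplectic congruence of $V$ and $W$,
so assume $W=\bigoplus_j\nu_jI_2$. Let $n_j$ be the mean photon number of
$\rho_V$ in mode $j$. By \eqref{eq:thermal},
\begin{equation}\label{eq:cross}
 f_V(W)+S(\rho_V)=\sum_j\left[\ln\frac{\nu_j+1}2
 +n_j\ln\frac{\nu_j+1}{\nu_j-1}\right].
\end{equation}
In mode $j$, the vectors $(1,\mp i)/\sqrt2$ are eigenvectors of $J$ with
eigenvalues $\pm1$. In this basis both diagonal entries of $V$ equal
$\Tr[\rho_V(\hat q_j^2+\hat p_j^2)]=2n_j+1$. Hence
\[
 \frac12\Tr[(V+J)Q_t(W)]=\sum_j\left[\frac{n_j+1}{\nu_j+t}+\frac{n_j}{\nu_j-t}\right].
\]
The $j$th term integrates to
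$\ln\frac{\nu_j+1}{\nu_j}+n_j\ln\frac{\nu_j+1}{\nu_j-1}$. Adding
$\frac12\ln\det W-N\ln2=\sum_j\ln(\nu_j/2)$ gives \eqref{eq:cross}. With
$0\cdot\infty=0$, each step is valid when $\nu_j=1$. The limit
$\kappa\downarrow1$ is read off from \eqref{eq:cross}.
\end{proof}

Formula \eqref{eq:cross} appears in \cite{MW} as a means of passing to the
boundary. The proof above shows that it suffices for the whole theorem.

As in \cite{MW}, strict inequalities come from the endpoint $t=0$. If
$\Delta_t\succeq0$ is continuous on $[0,1)$ and $\Delta_0$ is real and nonzero,
then $\Tr[(V+J)\Delta_0]=\Tr[V\Delta_0]>0$, and so
\begin{equation}\label{eq:strict}
 \int_0^1\Tr[(V+J)\Delta_t]\,dt>0 .
\end{equation}
This recovers the remaining clause of \cite[Theorem~3.5]{MW}, by the argument
given there.

\begin{corollary}[The reference $W_+$]\label{cor:Wplus}
For $V,W\in\cQ$, the matrix $W_+\in\cP$ in \eqref{eq:Wplus} satisfies
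$f_V(W_+)\le f_V(W)+e_N(W)$. The inequality is strict if $W\notin\cP$ and
$f_V(W)<\infty$.
\end{corollary}

\begin{proof}
In \eqref{eq:int}, the determinant terms for $W_+$ and $W$ differ by $e_N(W)$.
Since $W_+\succeq W$, we have $\Delta_t\coloneqq Q_t(W)-Q_t(W_+)\succeq0$. If
$W\notin\cP$, then $\Delta_0\ne0$, and \eqref{eq:strict} applies.
\end{proof}

\subsection{From geometric midpoints to arithmetic midpoints}
Two real positive definite matrices can be written as $W_0=EE^\top$ and
$W_1=E\Lambda E^\top$, with $E$ real and invertible and $\Lambda$ positive and
diagonal. The \emph{geodesic} between them is the weighted geometric mean
\begin{equation}\label{eq:geodesic}
 W_s\coloneqq W_0\#_sW_1=E\Lambda^sE^\top,\qquad0\le s\le1 .
\end{equation}
We write $\#$ for $\#_{1/2}$, and note that $W_a\#W_b=W_{(a+b)/2}$. We use two
textbook facts \cite[Chapters~1 and~4]{Bhatia}. The mean $\#$ respects direct sums
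and is monotone in both arguments. Inversion is operator convex on positive
definite matrices.

\begin{lemma}[Midpoint inequality]\label{lem:mid}
If $W_0,W_1\in\cQ$, then $G\coloneqq W_0\#W_1$ belongs to $\cQ$, and
\begin{equation}\label{eq:mid}
 (G+tJ)^{-1}\preceq\tfrac12(W_0+tJ)^{-1}+\tfrac12(W_1+tJ)^{-1}\qquad(0\le t<1).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:geodesic} and the scalar identity
$\frac1{1+g}+\frac1{g^2+g}=\frac1g$,
\begin{equation}\label{eq:mean}
 (G+G)^{-1}=\tfrac12(W_0+G)^{-1}+\tfrac12(W_1+G)^{-1}.
\end{equation}
Fix $t\in[0,1)$ with $G+tJ\succ0$. Its complex conjugate $M\coloneqq G-tJ$ is
positive definite too. For $W\in\{W_0,W_1,G\}$, form the parallel sum
\[
 Y(W)\coloneqq\bigl[(W+tJ)^{-1}+M^{-1}\bigr]^{-1}=M-M(W+G)^{-1}M .
\]
The equality is the identity $(X^{-1}+M^{-1})^{-1}=M-M(X+M)^{-1}M$, in which the
terms $\pm tJ$ cancel from $X+M$. By \eqref{eq:mean},
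$Y(G)=\frac12Y(W_0)+\frac12Y(W_1)$. Convexity of the inverse gives
$Y(G)^{-1}\preceq\frac12Y(W_0)^{-1}+\frac12Y(W_1)^{-1}$, and subtracting $M^{-1}$
gives \eqref{eq:mid} for this $t$.

The condition $G+tJ\succ0$ holds at $t=0$. If it first failed at some $t_*<1$,
the left side of \eqref{eq:mid} would be unbounded as $t\uparrow t_*$, while the
right side would stay bounded. So it holds for all $t<1$, and $G\in\cQ$.
\end{proof}

\subsection{Strict convexity along geodesics}

\begin{theorem}[Strict geodesic convexity]\label{thm:convex}
Each of $\cQ$, $\cP$ and $\cS$ contains the geodesic between any two of its
points. For $V,W_0,W_1\in\cQ$ and $0<s<1$,
\begin{equation}\label{eq:convex}
 f_V(W_0\#_sW_1)\le(1-s)f_V(W_0)+sf_V(W_1).
\end{equation}
The inequality is strict if $W_0\ne W_1$ and the right side is finite.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:mid}, $\cQ$ is closed under $\#$. So is $\cP$, since
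$T(W_0\#W_1)T=(TW_0T)\#(TW_1T)$. So is $\cS$, since $W_i\succeq G_{A,i}\oplus G_{B,i}$
for $i=0,1$ implies
\[
 W_0\#W_1\succeq(G_{A,0}\#G_{A,1})\oplus(G_{B,0}\#G_{B,1}),
\]
and the lemma applies to each party. Repeated bisection reaches every dyadic
$s$, and the three sets are closed. This proves the first assertion.

For fixed $t<1$, the map $s\mapsto Q_t(W_s)$ is continuous, and it is midpoint
convex by Lemma~\ref{lem:mid}. It is therefore convex:
\[
 \Delta_t\coloneqq(1-s)Q_t(W_0)+sQ_t(W_1)-Q_t(W_s)\succeq0 .
\]
Since $\ln\det W_s$ is affine in $s$, Theorem~\ref{thm:int} gives
\[
 (1-s)f_V(W_0)+sf_V(W_1)=f_V(W_s)+\frac12\int_0^1\Tr[(V+J)\Delta_t]\,dt .
\]
Only nonnegative integrals have been added, so infinite values are allowed.
This proves \eqref{eq:convex}. If $W_0\ne W_1$, then $\Lambda\ne I$, and
$\Delta_0=E^{-\top}[(1-s)I+s\Lambda^{-1}-\Lambda^{-s}]E^{-1}$ is real and nonzero.
Strictness follows from \eqref{eq:strict}.
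\end{proof}

The statement of \cite[Theorem~4.3]{MW} also records the second derivative at
faithful points of the geodesic. Near such a point, $W_s+tJ$ is uniformly
invertible for $t\in[0,1]$, so \eqref{eq:int} may be differentiated under the
integral sign. Put $X\coloneqq\dot W_s$. Then $\ddot W_s=XW_s^{-1}X$ by
\eqref{eq:geodesic}, and $\dot Q_t=-Q_tXQ_t$. Hence
\[
 \frac{d^2}{ds^2}f_V(W_s)=\frac12\int_0^1\Tr[(V+J)\ddot Q_t]\,dt,\qquad
 \ddot Q_t=Q_tX(2Q_t-W_s^{-1})XQ_t .
\]
This is positive when $W_0\ne W_1$, by \eqref{eq:strict}: the convexity just
proved gives $\ddot Q_t\succeq0$, and
$\ddot Q_0=E^{-\top}\Lambda^{-s}(\ln\Lambda)^2E^{-1}\ne0$.

\section{Uniqueness and additivity of optimal references}\label{sec:opt}
It remains to see that the infima are attained. In \cite{MW} the sublevel sets
are bounded by data processing under a heterodyne measurement. Jensen's
inequality is enough for this purpose.

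\begin{corollary}[Unique optimal reference]\label{cor:unique}
Let $V\in\cQ$. On each of $\cP$ and $\cS$, the function $f_V$ has exactly one
minimizer, and every local minimum of finite value is global. The minimizer is
faithful if $\rho_V$ is. The minimizer on $\cP$ is also the unique minimizer for
$R_G(\rho_V)$.
\end{corollary}

\begin{proof}
Both sets contain $2I$, where $f_V$ is finite. Concavity of the logarithm and
the overlap formula $\Tr[\rho_V\sigma_W]=(2\pi)^N\int w_Vw_W$ give
\[
 f_V(W)+S(\rho_V)\ge-\ln\Tr[\rho_V\sigma_W]=\frac12\ln\det\frac{V+W}2 .
\]
As $\det(V+W)\ge(1+\Tr[V^{-1}W])\det V$, the sublevel sets of $f_V$ are bounded.
They are closed by Fatou's lemma applied to \eqref{eq:int}. So a minimizer
exists. Theorem~\ref{thm:convex} makes it unique. It also shows that $f_V$ drops
immediately along the geodesic from any other point of finite value toward the
minimizer. Finiteness of $f_V(W)$ forces $\ker\sigma_W\subseteq\ker\rho_V$, which
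gives faithfulness. The last assertion follows from Theorem~\ref{thm:rains}.
\end{proof}

Additivity now follows from the parity symmetry used in \cite[Theorem~5.1]{MW}.

\begin{corollary}[Additivity]
For centered bipartite Gaussian states $\rho_{V_1}$ on $A_1B_1$ and $\rho_{V_2}$
on $A_2B_2$, each of $E_R^G$, $E^G_{\mathrm{PPT}}$ and $R_G$ is additive on
$\rho_{V_1}\otimes\rho_{V_2}$ across $A_1A_2:B_1B_2$. The optimal reference is the
product of the two optimal references.
\end{corollary}

\begin{proof}
Let $P\coloneqq(-I)\oplus I$ change the signs of all quadratures of $A_1B_1$. It
is implemented by local unitaries, so it preserves both reference sets, and it
fixes $V_1\oplus V_2$. By uniqueness the minimizer satisfies $PWP=W$, that is,
$W=W^{(1)}\oplus W^{(2)}$. A product of two states is PPT, or separable, exactly
when both factors are. Relative entropy adds on products, so each factor must
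be optimal. Theorem~\ref{thm:rains} transfers the conclusion to $R_G$.
\end{proof}

\section{Conclusion}\label{sec:concl}

\subsection{Summary}
The Gaussian Rains reduction is a property of the references alone. After
division by $\|\sigma_W^\Gamma\|_1$, each Gaussian reference lies below a PPT
Gaussian state, and the series \eqref{eq:series} exhibits one. Geodesic
convexity rests on the scalar integration in Theorem~\ref{thm:int} and on the
cancellation of $\pm tJ$ in a parallel sum. Neither argument treats nonfaithful
states separately.

\subsection{Future directions}
The Rains reduction extends to every divergence that is nonincreasing in the
reference and has the usual scaling. Our proof of convexity, by contrast, uses
the specific form of \eqref{eq:int}. We leave open which R\'enyi divergences
have unique and additive optimal Gaussian references.

\section*{Use of artificial intelligence}
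This paper was written by an AI model. Its proofs have not been refereed or
formally verified.

\end{document}
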